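# Sign patterns observable on discrete sets for the heat equation and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sign patterns of initial data for which the $L^2$ norm of a solution of the heat equation in $\mathbb R^d$ at one time is bounded by its values, at the same time, on a set of finite upper density. On the lattice $\mathbb Z^d/N$ these are the patterns whose sign changes have upper density less than $N$ if $d=1$, and only the constant patterns if $d\ge2$. If the set may be adapted to the pattern and the time, they are exactly the signs of real elliptic polynomials for $d=2$, and still only the constant patterns for $d\ge3$. As an application, we find all sign patterns to which every initial state can be steered by one impulse on $\mathbb Z^d/N$.

## 1. Introduction

We study observability on discrete sets for the heat equation
$$
\partial_tu=\Delta u\quad\text{in }\mathbb R^+\times\mathbb R^d,\qquad u(0,\cdot)=u_0\in L^2(\mathbb R^d).\tag{1.1}
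$$
The usual observability inequality holds precisely on thick sets [4, 12], and these have positive measure. Nevertheless, the values of $u(t,\cdot)$ on a fine lattice $E_N=\mathbb Z^d/N$ determine it up to an error of size $\varepsilon\|u_0\|_{L^2}$ [13]. M. Wang, C. Zhang and L. Zhang [14] asked for which initial data this error can be dropped. They showed that it is needed in general, but that
$$
\int_{\mathbb R^d}u^2(t,x)\,dx\le 36^de^{2d/t}\sum_{n\in\mathbb Z^d}u^2(t,n)\qquad\text{if }u_0\ge0\text{ or }u_0\le0.\tag{1.2}
$$

The hypothesis in (1.2) prescribes the sign of $u_0$ at each point and nothing else. This suggests prescribing other signs. A *sign pattern* is a measurable function $\sigma:\mathbb R^d\to\{-1,1\}$, defined up to null sets. Put
$$
K_\sigma=\{u_0\in L^2(\mathbb R^d;\mathbb R):\ \sigma u_0\ge0\ \text{a.e.}\}.
$$
The *interface* $\Sigma$ of $\sigma$ is the closed set of points all of whose neighbourhoods meet both $\{\sigma=1\}$ and $\{\sigma=-1\}$ in positive measure. For $d=1$ it is the set of sign changes.

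Let $Q_r(x)$ be the cube with centre $x$ and side $r$. The upper density of a set $A$ is
$$
D^+(A)=\limsup_{r\to\infty}\ \sup_x\ r^{-d}\,\#(A\cap Q_r(x)).
$$
A *sensor set* is a set $\Lambda\subset\mathbb R^d$ with $D^+(\Lambda)<\infty$. We call $\sigma$ *observable on $\Lambda$ at time $t$* if there is a constant $C$ such that
$$
\int_{\mathbb R^d}u^2(t,x)\,dx\le C\sum_{\lambda\in\Lambda}u^2(t,\lambda)\qquad\text{for all }u_0\in K_\sigma.\tag{1.3}
$$
Two questions arise.

**(1)** Which sign patterns are observable on lattice points?

**(2)** Which ones become observable if the sensors may be placed freely?

Our first theorem answers question (1).

**Theorem 1.1.** *Let $t,N>0$.*

**(i)** *If $d=1$, then $\sigma$ is observable on $E_N$ at time $t$ if and only if $D^+(\Sigma)<N$. If $0\le\theta<1$ and $\#(\Sigma\cap J)\le\theta N|J|+M$ for all bounded intervals $J$, then the constant in (1.3) depends only on $t,N,\theta,M$.*

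**(ii)** *If $d\ge2$, then $\sigma$ is observable on $E_N$ at time $t$ if and only if $\sigma$ is constant.*

Thus on the line (1.2) extends to data with infinitely many sign changes at unknown positions. In higher dimensions no change of sign is tolerated, however fine the lattice.

The answer to question (2) singles out the plane. A polynomial is called *elliptic* if its homogeneous part of highest degree has no zero in $\mathbb R^d\setminus\{0\}$. Nonzero constants are included.

**Theorem 1.2.** *Let $t>0$. A sign pattern $\sigma$ is observable at time $t$ on some sensor set if and only if one of the following holds:*

**(i)** *$d=1$ and $D^+(\Sigma)<\infty$;*

**(ii)** *$d=2$ and $\sigma=\operatorname{sgn}P$ for a real elliptic polynomial $P$;*

**(iii)** *$d\ge3$ and $\sigma$ is constant.*

For example, the pattern "positive inside, negative outside" can be observed for a disc or an annulus. It cannot be observed for a square, a half-plane or a ball in $\mathbb R^3$.

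In the plane, suitable sensors can be found near a lattice, but they must be irregular. Recall that $\Lambda$ has *finite local complexity* if every bounded set contains only finitely many points of $\Lambda-\Lambda$. Lattices, finite unions of cosets of one lattice, and vertex sets of Penrose tilings are examples.

**Theorem 1.3.** *Let $d=2$ and $t>0$.*

**(i)** *Let $P$ be a real elliptic polynomial and $0<\varepsilon<1$. For every $N\ge N_0(P,t,\varepsilon)$ there is a uniformly separated set $\Lambda$, depending on $P,t,\varepsilon,N$, with exactly one point in each cell of $E_N$, such that*
$$
(1-\varepsilon)\int_{\mathbb R^2}u^2(t,x)\,dx\le N^{-2}\sum_{\lambda\in\Lambda}u^2(t,\lambda)\le(1+\varepsilon)\int_{\mathbb R^2}u^2(t,x)\,dx
$$
*whenever $Pu_0\ge0$.*

**(ii)** *No nonconstant sign pattern is observable at time $t$ on a set of finite local complexity.*

We add some comments on earlier work. Positivity is known to improve observability in other settings [7, 8]. The results closest to Theorem 1.1(i) concern the series $\sum c_ne^{-\alpha(x-n)^2}$ with $(c_n)\in\ell^2$. A separated set is interpolating for these series if $D^+<1$, and only if $D^+\le1$; see [6] and [1, Theorem 1.2]. By duality, this is an inequality for measures carried by that set. Theorem 1.1(i) treats the whole cone $K_\sigma$, needs no separation, and excludes the critical density, at which interpolation is still possible [1]. In the plane, Romero, Ulanovskii and Zlotnikov [9] studied when Gaussian series vanish on parallel lines. We know of no earlier classification of observable sign patterns. Unlike [14], we consider no potentials and do not track the dependence of the constants on $t$.

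The main idea is that (1.3) passes to linear combinations of heat kernels centred on $\Sigma$, and then to kernels centred on the complex analytic hull of $\Sigma$. A kernel with a complex centre is a wave packet, and a sensor set can distinguish only boundedly many such packets near each point. This restricts the volume of the hull.

Section 2 contains the proofs of the three theorems. Section 3 gives their consequences for impulse control.

## 2. Proofs of main results

After a dilation we may take $t=1/2$. The lattice $E_N$ then becomes $h\mathbb Z^d$ with $h=(N\sqrt{2t})^{-1}$, and we put $p=2\pi/h$. Points of $\mathbb C^d$ are written $z=a+ib$ with $a,b\in\mathbb R^d$. The norms of $L^2$ and $\ell^2$ are both denoted by $\|\cdot\|$.

Let $g(z)=\exp(-\frac12\sum z_j^2)$. For a tempered distribution $f$, the convolution $Gf=g*f$ is an entire function, and $G$ is injective. We have $u(1/2,\cdot)=(2\pi)^{-d/2}Gu_0$. For a sensor set $\Lambda$ put
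$$
Su=(u(\lambda))_{\lambda\in\Lambda},\qquad Bv=\sum_{\lambda\in\Lambda}v_\lambda\delta_\lambda .
$$
Unit cubes contain boundedly many points of $\Lambda$. Hence $SG:L^2\to\ell^2$ is bounded, its adjoint is $GB$, and
$$
|GBv(z)|\le Ce^{|b|^2/2}\|v\|.\tag{2.1}
$$

For the sake of Section 3 we allow a delay. Let $H=e^{\tau\Delta}$ with $\tau\ge0$, and consider the inequality
$$
\|HG\varphi\|\le C_0\|SG\varphi\|,\qquad\varphi\in K_\sigma.\tag{2.2}
$$
Observability is the case $\tau=0$, and it implies (2.2) for every $\tau$.

**Lemma 2.1.** *Assume (2.2). For each real $f\in L^2$ there is a real $v\in\ell^2$ with $\|v\|\le C_0\|f\|$ such that $F=G(Hf+Bv)$ satisfies $\sigma F\ge0$ a.e. The function $F$ vanishes on $\Sigma$, and $F\not\equiv0$ if $f\ne0$.*

*Proof.* The set $\{G(Hf+Bv):\|v\|\le C_0\|f\|\}$ is convex and weakly compact in real $L^2$. Suppose that it misses the closed convex cone $K_\sigma$. Since this cone is self-dual, strict separation gives $\varphi\in K_\sigma$ with
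$$
\langle f,HG\varphi\rangle+C_0\|f\|\,\|SG\varphi\|<0,
$$
contrary to (2.2). Continuity gives $F=0$ on $\Sigma$. If $f\neq0$, then $Hf$ is a nonzero function and $Bv$ is a discrete measure, so $F\not\equiv0$. ∎

We introduce the wave packets
$$
k_z(x)=e^{-|b|^2/2}g(x-z)=e^{ib\cdot(x-a)}g(x-a).
$$
A Gaussian integral gives
$$
|\langle k_z,k_{z'}\rangle|=\pi^{d/2}e^{-|z-z'|^2/4},\tag{2.3}
$$
and therefore
$$
\|k_z-\gamma k_{z'}\|\ge\tfrac12\qquad\text{if }|z-z'|\ge1,\ |\gamma|=1.\tag{2.4}
$$

Equip the Schwartz space $\mathcal S$ with the norm $\|u\|_*=\|u\|+\|Su\|$. Let $X$ be the closure, in this normed space, of the complex span of $\{k_y:y\in\Sigma\}$.

Let $V\subset\mathbb C^d$ be the common zero set of all entire functions that vanish on $\Sigma$. It is an analytic set, invariant under complex conjugation. Let $W$ be the union of its irreducible components of dimension $d-1$.

**Lemma 2.2.** **(i)** *We have $k_z\in X$ for every $z\in V$.*

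**(ii)** *If (2.2) holds, then $\|Hu\|\le C_0\|Su\|$ for all $u\in X$.*

**(iii)** *If $d\ge2$, $\sigma$ is nonconstant and $V\ne\mathbb C^d$, then $W\ne\emptyset$.*

*Proof.* (i) A $\|\cdot\|_*$-continuous linear functional $f$ is a tempered distribution. If it annihilates $X$, then $Gf$ vanishes on $\Sigma$, hence on $V$. The Hahn–Banach theorem gives the claim.

(ii) Let $y\in\Sigma$ and $c\in\mathbb R\setminus\{0\}$. The set $A_r=Q_r(y)\cap\{\sigma=\operatorname{sgn}c\}$ has positive measure. The function $\varphi_r=c|A_r|^{-1}1_{A_r}$ lies in $K_\sigma$, and $G\varphi_r\to ck_y$ in $\mathcal S$ as $r\to0$. Since $K_\sigma$ is closed under addition, the inequality holds for all real combinations of the $k_y$. It extends to complex combinations by taking real and imaginary parts, and to $X$ by continuity.

(iii) Otherwise $V$ is a countable union of complex manifolds of dimension at most $d-2$. Each is locally a graph over at most $d-2$ of the coordinates. So $\Sigma\subset V\cap\mathbb R^d$ has zero $(d-1)$-dimensional Hausdorff measure. The complement of such a closed set is connected. As $\sigma$ is locally a.e. constant off $\Sigma$, it is constant, a contradiction. ∎

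We use the following classical facts; see [3], and [11] for (A3). Here $d\ge2$, $A\subset\mathbb C^d$ is a nonempty analytic set of pure dimension $d-1$, and $\operatorname{vol}$ is $(2d-2)$-dimensional volume.

- **(A1)** (Wirtinger) If $\pi_j$ deletes the $j$-th coordinate, then $\operatorname{vol}(A')=\sum_j\int_{\mathbb C^{d-1}}\#(A'\cap\pi_j^{-1}(w))\,dw$ for Borel sets $A'\subset A$.
- **(A2)** (Lelong) If $z^0\in A$, then $\operatorname{vol}(A\cap\{|z-z^0|\le R\})\ge c_dR^{2d-2}$.
- **(A3)** (Stoll) If $\operatorname{vol}(A\cap\{|z|\le R\})=O(R^{2d-2})$, then $A$ is the zero set of a polynomial.
- **(A4)** (Jensen) If $F\not\equiv0$ is entire and $\log|F(z)|\le C(1+|z|^2)$, then $\operatorname{vol}(\{F=0\}\cap\{|z|\le R\})=O(R^{2d})$.

We also need Puiseux's theorem at infinity. Let $P$ be a complex polynomial in two variables of degree $m\ge1$, with top part $P_m$. If $P_m(1,\mu)=0$, then $\{P=0\}$ contains a branch $\{(s^{-n},s^{-n}\psi(s)):0<|s|<s_0\}$, where $\psi$ is holomorphic and $\psi(0)=\mu$. For large $T_0$, the part of this branch over each of the four half-planes $\pm\operatorname{Re}\zeta>T_0$, $\pm\operatorname{Im}\zeta>T_0$ is a finite union of graphs
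$$
\Gamma=\{(\zeta,\phi(\zeta))\},\qquad\phi(\zeta)/\zeta\to\mu,\quad\phi'(\zeta)\to\mu\quad(|\zeta|\to\infty).\tag{2.5}
$$
If $P_m(0,1)\ne0$, finitely many such graphs cover $\{P=0\}$ outside a compact set.

**Lemma 2.3.** *Let $Z\subset\mathbb C^2$ be the zero set of a nonconstant elliptic polynomial with complex coefficients.*

**(i)** *The set $\operatorname{Im}Z\subset\mathbb R^2$ contains discs of arbitrarily large radius.*

**(ii)** *There are finitely many Lipschitz maps $\beta_j:\mathbb R^2\to\mathbb R^2$ such that*
$$
\min_j|b-\beta_j(a)|\le C\rho(z)\quad\text{on }\mathbb C^2,\qquad\text{where }\rho(z)=1+\operatorname{dist}(z,Z\cup\mathbb R^2).
$$

*Proof.* By ellipticity, $P_m(0,1)\neq0$ and every root $\mu$ is nonreal. So the real-linear maps $\zeta\mapsto\operatorname{Re}(\zeta,\mu\zeta)$ and $\zeta\mapsto\operatorname{Im}(\zeta,\mu\zeta)$ are invertible. Half-planes are convex, so the Lipschitz constant of $\phi(\zeta)-\mu\zeta$ in (2.5) is as small as we wish when $T_0$ is large.

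By the contraction principle, $\zeta\mapsto\operatorname{Im}(\zeta,\phi(\zeta))$ then maps each disc of radius $r$ in the half-plane onto a set containing a disc of radius $cr$. This gives (i).

We also have $|z-z'|\le C|\operatorname{Re}z-\operatorname{Re}z'|$ on each $\Gamma$. Thus $b$ is a Lipschitz function of $a$ on $\Gamma$, and we extend it to a Lipschitz map on $\mathbb R^2$. Take these maps together with the zero map. Then $\min_j|b-\beta_j(a)|$ is Lipschitz on $\mathbb C^2$ and bounded on $Z\cup\mathbb R^2$. This gives (ii). ∎

**Lemma 2.4.** *Let $d\ge2$ and $W\ne\emptyset$, and suppose that*
$$
\operatorname{vol}(W\cap\{|\operatorname{Re}z|\le R\})\le CR^d,\qquad R\ge1.\tag{2.6}
$$
*Then $d=2$, and $W$ is the zero set of an elliptic polynomial.*

*Proof.* By (A2) we have $2d-2\le d$, so $d=2$. By (A3), $W=\{P=0\}$ for a polynomial $P$ of degree $m\ge1$.

Suppose that $P_m$ vanishes at a real unit vector. A real rotation preserves (2.6), so we may assume $P_m(1,0)=0$. Then $W$ contains a graph (2.5) with $\mu=0$ over $\{\operatorname{Im}\zeta>T_0\}$. Fix $K>0$. For large $R$ we have $|\phi|\le R/2$ on the rectangle
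$$
|\operatorname{Re}\zeta|<R/2,\qquad R<\operatorname{Im}\zeta<(K+1)R.
$$
The graph over it lies in $\{|\operatorname{Re}z|\le R\}$ and has area at least $KR^2$. Since $K$ is arbitrary, this contradicts (2.6). ∎

**Proof of (ii) of Theorem 1.1.** Constant patterns are observable by (1.2) and scaling. Conversely, suppose that (2.2) holds with $\Lambda=h\mathbb Z^d$, some $\tau\ge0$, and a nonconstant $\sigma$. We first claim that
$$
V\cap(V+i\xi)=\emptyset\qquad\text{for }\xi\in p\mathbb Z^d\setminus\{0\}.\tag{2.7}
$$
Indeed, if $z$ and $z+i\xi$ lie in $V$, then
$$
k_z-e^{i\xi\cdot a}k_{z+i\xi}=(1-e^{i\xi\cdot x})k_z
$$
is a nonzero element of $X$ that vanishes on $\Lambda$. As $H$ is injective, this contradicts Lemma 2.2(ii). In particular $V\ne\mathbb C^d$, and so $W\ne\emptyset$.

Apply Lemma 2.1 to $f$ and $-f$, where $f\ne0$, and call the resulting functions $F^+$ and $F^-$. Their sum has the form $F=GBv$. Both have the sign $\sigma$, so $|F|=|F^+|+|F^-|$ on $\mathbb R^d$. Hence $F\not\equiv0$, and the zero set $Z_F$ of $F$ contains $V$. It is invariant under $ip\mathbb Z^d$, because
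$$
F(z)/g(z)=\sum_\lambda v_\lambda g(\lambda)e^{\lambda\cdot z}.
$$

Let $Y_R=Z_F\cap\{|a|\le R,\ b\in[0,p)^d\}$, with $R\ge1$. The part of $Z_F$ in a ball of radius $CR$ contains at least $R^d$ disjoint translates of $Y_R$. So (2.1) and (A4) give $\operatorname{vol}(Y_R)\le CR^d$. By (2.7), reduction modulo $ip\mathbb Z^d$ maps $W\cap\{|a|\le R\}$ injectively into $Y_R$. This map is a piecewise translation, so (2.6) follows.

By Lemmas 2.4 and 2.3(i), $d=2$ and there is $z\in W$ with $2b\in p\mathbb Z^2\setminus\{0\}$. Then $z$ and $\bar z=z-2ib$ both lie in $V$, contrary to (2.7). ∎

**Remark 2.1.** If $\Sigma$ is the unit circle, then $V=\{a\cdot b=0,\ |a|^2=1+|b|^2\}$. So $X$ contains $g(x-a)\sin(b\cdot x)$ for every frequency $b$, with a suitable centre $a$. The counterexample of [14] for unrestricted data has this form.

We turn to $d=1$ and $\Lambda=h\mathbb Z$. Let $\mathcal P$ be the space of entire functions $F$, real on $\mathbb R$, such that $F/g$ has period $ip$. Laurent expansion in $e^{hz}$ gives $F=\sum_{\lambda\in h\mathbb Z}v_\lambda g(\cdot-\lambda)$ with real $v_\lambda$. The function $e^{-b^2/2}|F(a+ib)|$ has period $p$ in $b$, and Parseval's identity reads
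$$
\frac1p\int_{-p/2}^{p/2}e^{-b^2}|F(a+ib)|^2\,db=\sum_\lambda v_\lambda^2e^{-(a-\lambda)^2}.\tag{2.8}
$$
The infinite products in the next proof are those of [9, Proposition 4.2].

**Lemma 2.5.** *Suppose that $h\,\#(\Sigma\cap J)\le\theta|J|+M$ for all bounded intervals $J$, where $0\le\theta<1$. For each real $f\in L^2(\mathbb R)$ there is a real $v\in\ell^2(h\mathbb Z)$ with $\sigma G(f+Bv)\ge0$ a.e. and $\|v\|\le C(h,\theta,M)\|f\|$.*

*Proof.* All constants depend only on $h,\theta,M$.

*Step 1: functions with sign $\sigma$.* For $\lambda\in h\mathbb Z$ put
$$
\Psi_\lambda(z)=\pm g(z-\lambda)\prod_{s\in\Sigma,\ s>\lambda}\big(1-e^{h(z-s)}\big)\prod_{s\in\Sigma,\ s\le\lambda}\big(1-e^{h(s-z)}\big).
$$
Then $\Psi_\lambda\in\mathcal P$. Its zeros are simple and form the set $\Sigma+ip\mathbb Z$. As $\sigma$ changes sign at each point of $\Sigma$, we can choose the sign so that $\sigma\Psi_\lambda\ge0$ a.e.

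A factor has modulus at most $e^{h|a-s|}(1+e^{-h|a-s|})$ if $s$ lies between $\lambda$ and $a$, endpoints included. Otherwise its modulus is at most $1+e^{-h|a-s|}$. The product $\prod_s(1+e^{-h|a-s|})$ is bounded, and the counting hypothesis gives
$$
\sum_{s\text{ between }\lambda\text{ and }a}h|a-s|\le\tfrac\theta2(a-\lambda)^2+M|a-\lambda|.
$$
Since $\theta<1$, we obtain
$$
|\Psi_\lambda(z)|\le Ce^{-|a-\lambda|},\qquad|b|\le p/2.\tag{2.9}
$$

There are a constant $\delta\in(0,p/4)$ and points $x_\lambda\in[\lambda,\lambda+h/2]$ with $\operatorname{dist}(x_\lambda,\Sigma)\ge\delta$. Let
$$
J_\lambda=[x_\lambda,x_{\lambda+h}],\qquad R_\lambda=J_\lambda+i[-p/4,p/4].
$$
On $\partial R_\lambda$, the boundedly many factors with $|s-\lambda|\le3h$ are bounded below. Each of the others has modulus at least $1-e^{-h(|s-\lambda|-2h)}$. Hence
$$
|\Psi_\lambda|\ge c>0\quad\text{on }\partial R_\lambda.\tag{2.10}
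$$

*Step 2: interpolation on $\Sigma$.* Let $m_\lambda=\max_{R_\lambda}|Gf|$. The Cauchy–Schwarz inequality gives $\sum m_\lambda^2\le C\|f\|^2$. With $\kappa(z)=\frac h2\coth\frac{hz}2$, define
$$
L_\lambda(z)=\Psi_\lambda(z)\sum_{s\in\Sigma\cap J_\lambda}\frac{Gf(s)}{\Psi_\lambda'(s)}\,\kappa(z-s).
$$
This function lies in $\mathcal P$. It equals $Gf$ on $\Sigma\cap J_\lambda$ and vanishes on the rest of $\Sigma$. If $|b|\le p/2$ and $\operatorname{dist}(z,R_\lambda)\ge\delta$, the sum equals
$$
\frac1{2\pi i}\int_{\partial R_\lambda}\frac{Gf(\zeta)}{\Psi_\lambda(\zeta)}\,\kappa(z-\zeta)\,d\zeta,
$$
whose modulus is at most $Cm_\lambda$ by (2.10). We use (2.9), and the maximum principle in the $\delta$-neighbourhood of $R_\lambda$, to get
$$
|L_\lambda(z)|\le Cm_\lambda e^{-|a-\lambda|},\qquad|b|\le p/2.
$$
So $L=\sum L_\lambda$ lies in $\mathcal P$, and $Gf-L$ vanishes on $\Sigma$.

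*Step 3: correction of the sign.* Put $m'_\lambda=\sum_{\nu\in h\mathbb Z}m_\nu e^{-|\lambda-\nu|}$, so that $\|m'\|\le C\|f\|$. The function $(Gf-L)/\Psi_\lambda$ is holomorphic on $R_\lambda$ and is bounded by $C_1m'_\lambda$ on $\partial R_\lambda$. Hence $|Gf-L|\le C_1m'_\lambda|\Psi_\lambda|$ on $J_\lambda$. It follows that
$$
F=-L+C_1\sum_\lambda m'_\lambda\Psi_\lambda\in\mathcal P
$$
satisfies $\sigma(Gf+F)\ge0$ a.e. Moreover $|F(z)|\le C\sum m'_\lambda e^{-|a-\lambda|}$ for $|b|\le p/2$. Integrating (2.8) in $a$ shows that $F=GBv$ with $\|v\|\le C\|f\|$. ∎

**Proof of (i) of Theorem 1.1.** If $hD^+(\Sigma)<1$, the hypothesis of Lemma 2.5 holds for some $\theta$ and $M$. Given $\varphi\in K_\sigma$, apply that lemma to $f=-G\varphi$. We get
$$
0\le\langle\varphi,G(f+Bv)\rangle\le-\|G\varphi\|^2+C\|G\varphi\|\,\|SG\varphi\|.
$$
This proves (1.3), with the stated dependence of the constant.

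Conversely, assume (2.2) for some $\tau\ge0$. We use Jensen's formula in the manner of Beurling and Seip; compare [10]. Fix a real $f\ne0$. For $\lambda\in h\mathbb Z$, apply Lemma 2.1 to $\pm f(\cdot-\lambda)$ to obtain $F_\lambda^\pm$. The sum $F_\lambda=F_\lambda^++F_\lambda^-$ has the form $GBv$ with $\|v\|\le C$. It vanishes on $\Sigma$, and $|F_\lambda|\ge|F_\lambda^+|$ on $\mathbb R$. In particular $\Sigma$ is discrete.

By (2.1), the translates $F_\lambda(\cdot+\lambda)$ form a normal family. No limit of this family is zero. Indeed, $F_\lambda^+(\cdot+\lambda)=G(Hf+Bv')$ with $v'$ in a fixed ball of $\ell^2$. By weak compactness, every sequence of these functions has a subsequence converging pointwise to a function of the same form, which is nonzero.

Define
$$
I_\lambda(a)=\frac1p\int_{-p/2}^{p/2}\log\big(e^{-b^2/2}|F_\lambda(a+ib)|\big)\,db.
$$
By Hurwitz's theorem, such a mean depends continuously on $a$ and on the nonzero entire function. Compactness therefore gives the first of the bounds
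$$
I_\lambda(a)\ge-C\quad(|a-\lambda|\le h),\qquad\int_{\mathbb R}e^{2I_\lambda}\,da\le C.\tag{2.11}
$$
The second follows from (2.8) and the convexity of the exponential. Let $n_\Sigma$ be the counting measure of $\Sigma$. Jensen's formula on annuli, applied to $F_\lambda/g$ as a function of $e^{hz}$, gives $I_\lambda''\ge hn_\Sigma-1$ in the sense of distributions.

Put $\chi(s)=(R-|s|)_+^2/(4R)$. Then $\chi''=(2R)^{-1}1_{[-R,R]}-\delta_0$ and $\int\chi=R^2/6$. Given $a\in\mathbb R$, choose $\lambda$ with $|a-\lambda|\le h$. By (2.11),
$$
h(\chi*n_\Sigma)(a)-\frac{R^2}6\le\frac1{2R}\int_{a-R}^{a+R}I_\lambda-I_\lambda(a)\le\frac12\log\frac CR+C\le-1,
$$
where $R$ is large and independent of $a$. Integration over the $R$-neighbourhood of an interval $J$ yields
$$
h\,\#(\Sigma\cap J)\le(1-6R^{-2})(|J|+2R).
$$
Thus $hD^+(\Sigma)<1$. ∎

For general sensor sets, the next lemma replaces periodicity.

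**Lemma 2.6.** *Let $\sigma$ be observable on a sensor set $\Lambda$. There is $n_0$ such that every disc $\{z^0+\zeta e_j:|\zeta|\le1\}$, with $z^0\in\mathbb C^d$ and $e_j$ a coordinate vector, contains at most $n_0$ points of $V$. If $d\ge2$, then (2.6) holds.*

*Proof.* *Step 1: a packing bound.* Put $\delta=1/(8+8C_0)$, and let $V_\delta\supset V$ be the set of $z$ such that the $\|\cdot\|_*$-distance from $k_z$ to $X$ is less than $\delta$. Let $z,z'\in V_\delta$ with $|z-z'|\ge1$. By (2.4) and Lemma 2.2(ii) with $\tau=0$,
$$
\tfrac12\le2\delta+C_0\big(\|Sk_z-Sk_{z'}\|+2\delta\big).
$$
Thus $\|Sk_z-Sk_{z'}\|\ge1/(4C_0)$.

Let $Q$ be a unit cube and $\operatorname{Re}z\in Q$. There is $r$, independent of $Q$ and $z$, such that the entries of $Sk_z$ at distance more than $r$ from $Q$ have total norm less than $1/(16C_0)$. The remaining entries form a vector of bounded norm in a space of bounded dimension. For $z,z'$ as above with real parts in $Q$, these vectors are at least $1/(8C_0)$ apart. Hence there is an integer $M_0$, independent of $Q$, such that
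$$
\text{every }1\text{-separated subset of }V_\delta\cap(Q+i\mathbb R^d)\text{ has at most }M_0\text{ points.}\tag{2.12}
$$

*Step 2: points on a disc.* Suppose that $z^0+\zeta_le_j\in V$ for $n$ distinct numbers $\zeta_l$ with $|\zeta_l|\le1$. Write $s=x_j-\operatorname{Re}z_j^0$. The function $e^{\zeta s}k_{z^0}$ is a constant multiple of $k_{z^0+\zeta e_j}$, and equals it when $\zeta$ is imaginary. In particular $e^{\zeta_ls}k_{z^0}\in X$.

Interpolate $\zeta\mapsto e^{\zeta s}$ at the nodes $\zeta_l$ by a polynomial of degree less than $n$. By the Hermite–Genocchi formula, the error at $\zeta=0,i,\dots,M_0i$ is at most
$$
\frac{((M_0+1)|s|)^n}{n!}\,e^{|s|}\le2^{-n}e^{(2M_0+3)|s|}.
$$
The interpolant is a linear combination of the $e^{\zeta_ls}$ with coefficients independent of $s$. Multiplying by $k_{z^0}$, we see that these $M_0+1$ packets $k_{z^0+\zeta e_j}$ are within $C2^{-n}$ of $X$, with $C$ independent of $z^0$. By (2.12) we must have $C2^{-n}\ge\delta$. This bounds $n$.

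*Step 3: volume.* By Step 2 and (A1), the volume of $W$ in any unit ball is at most a fixed constant. By (2.12), $W\cap(Q+i\mathbb R^d)$ is covered by $M_0$ unit balls. This proves (2.6). ∎

We now prepare the positive result in the plane. For $u\in\mathcal S(\mathbb R^2)$ let $U(z)=\langle u,k_z\rangle$. This function decreases rapidly, and with an absolute constant $c>0$ we have (see [5])
$$
u=c\int_{\mathbb C^2}U(z)k_z\,da\,db,\qquad\|u\|^2=c\int_{\mathbb C^2}|U|^2\,da\,db.\tag{2.13}
$$
The first integral converges in $\mathcal S$. The next lemma shows that the sign condition confines $U$ to a neighbourhood of $\{P=0\}\cup\mathbb R^2$.

**Lemma 2.7.** *Let $P$ be a real polynomial of degree $m\ge1$ with zero set $Z\subset\mathbb C^2$, and let $\rho(z)=1+\operatorname{dist}(z,Z\cup\mathbb R^2)$. If $\varphi\in L^2(\mathbb R^2)$ has compact support, $P\varphi\ge0$ and $u=G\varphi$, then*
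$$
\int_{\mathbb C^2}\rho^6|U|^2\,da\,db\le C(m)\|u\|^2.
$$

*Proof.* The operators $x_j+\partial_j$ commute, and $(x_j+\partial_j)k_z=z_jk_z$. Applying $P(x+\nabla)$ to $u=\int\varphi(y)k_y\,dy$ and to (2.13), we get
$$
w:=G(P\varphi)=c\int P(z')U(z')k_{z'}\,da'\,db'.\tag{2.14}
$$
Let $\widetilde U(z)=\langle w,k_z\rangle$. Since $P\varphi\ge0$ and $\langle k_y,k_a\rangle>0$ for real $y,a$, formula (2.3) gives
$$
|\widetilde U(a+ib)|\le e^{-|b|^2/4}\,\widetilde U(a).\tag{2.15}
$$

Fix $z$ with $r=\operatorname{dist}(z,Z)\ge1$. Factoring $P$ on the complex line through $z$ and $z'$, we obtain
$$
\Big|\frac{P(z')}{P(z)}-1\Big|\le\Big(1+\frac{|z'-z|}r\Big)^m-1.
$$
Consequently
$$
|P(z')-P(z)|\le r^{-1}|P(z)|(1+|z'-z|)^m,\qquad|P(z')|\le|P(z)|(1+|b|)^m(1+|z'-a|)^m.
$$
Put $\Phi(z)=(1+|z|)^me^{-|z|^2/4}$ and $U^\sharp=\Phi*|U|$, the convolution being taken in $\mathbb C^2$. By (2.3), (2.13) and (2.14),
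$$
|\widetilde U(z)-P(z)U(z)|\le Cr^{-1}|P(z)|U^\sharp(z),\qquad\widetilde U(a)\le C|P(z)|(1+|b|)^mU^\sharp(a).
$$
Together with (2.15), these give
$$
|U(z)|\le Cr^{-1}U^\sharp(z)+C\Phi(ib)U^\sharp(a).\tag{2.16}
$$
Since $\int_{\mathbb R^2}\Phi(a-z')\,da$ is bounded in $z'$, the Cauchy–Schwarz inequality yields $\int_{\mathbb R^2}U^\sharp(a)^2\,da\le C\|U\|^2$.

Let $\omega=\min(\rho,K)^3$ with $K\ge1$. Then $\omega(z)\le(1+|b|)^3$ and $\omega(z)\le\omega(z')(1+|z-z'|)^3$. By Young's inequality, $\|\omega U^\sharp\|\le C\|\omega U\|$, uniformly in $K$. For $R\ge1$, use (2.16) where $\operatorname{dist}(z,Z)\ge R$, and $\omega\le(1+R)^3$ elsewhere. This gives
$$
\|\omega U\|\le(1+R)^3\|U\|+CR^{-1}\|\omega U\|+C\|U\|.
$$
Choose $R$ large enough to absorb the middle term, and let $K\to\infty$. ∎

The sensors will be chosen at random, a standard device in sampling theory (see, for example, [2]). What matters here is that the mesh size does not depend on the frequencies.

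**Lemma 2.8.** *Given $0<\eta<1$ and an integer $n$, there is $h_0>0$ with the following property. Let $Q$ be a square with side in $[1,2]$, divided into square cells $q$ of side $h\le h_0$, and let $\xi_1,\dots,\xi_n\in\mathbb R^2$. There are points $\lambda_q\in q$ with $\operatorname{dist}(\lambda_q,\partial q)\ge\eta h/2$ such that*
$$
\Big|h^2\sum_qe^{i\xi_j\cdot\lambda_q}\psi(\lambda_q)-\int_Qe^{i\xi_j\cdot x}\psi(x)\,dx\Big|\le25\eta\|\psi\|_{C^1(Q)}
$$
*for all $j$ and all $\psi\in C^1(Q)$.*

*Proof.* The unit ball of $C^1(Q)$ contains an $\eta$-net $\psi_1,\dots,\psi_K$ for the uniform norm, with $K=K(\eta)$. Choose the $\lambda_q$ independently and uniformly in the concentric squares of side $(1-\eta)h$.

For $\phi=e^{i\xi_j\cdot x}\psi_l$ we have $|\phi|\le1$. So $h^2\sum\phi(\lambda_q)$ has mean within $16\eta$ of $\int_Q\phi$, and variance at most $4h^2$. If $4nKh^2<\eta^2$, Chebyshev's inequality provides a choice for which all $nK$ errors are at most $17\eta$. Passing from the net to the unit ball adds at most $8\eta$. ∎

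**Proof of (i) of Theorem 1.3.** If $P$ is constant, multiply it by $1+|x|^2$. Let the maps $\beta_j$ be given by Lemma 2.3. For $h\le1$, tile the plane by squares $Q$ of side $h\lceil1/h\rceil$, each a union of cells of $h\mathbb Z^2$. Let $\beta_j^Q$ be the value of $\beta_j$ at the centre of $Q$.

Fix $\eta\in(0,1)$. For all sufficiently small $h$, we may apply Lemma 2.8 in every $Q$ to the frequencies $\beta_j^Q-\beta_l^Q$. The chosen points form an $\eta h$-separated set $\Lambda$ with one point in each cell. The constants below do not depend on $\eta$, $h$ or $Q$.

Let $u=G\varphi$ be as in Lemma 2.7. In each $Q$ choose a point $a=a_Q$ at which
$$
m_Q^2:=\int_{\mathbb R^2}\rho(a+ib)^6|U(a+ib)|^2\,db
$$
does not exceed its mean over $a\in Q$. Then $\sum_Qm_Q^2\le C\|u\|^2$. Partition $\mathbb R^2$ into Borel sets $\Omega_j$ on which $\beta_j^Q$ is a nearest one of the points $\beta_l^Q$. By Lemma 2.3(ii), $1+|b-\beta_j^Q|\le C\rho(a+ib)$ for $b\in\Omega_j$.

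Fourier inversion gives
$$
u(x)g(x-a)=(2\pi)^{-2}\int_{\mathbb R^2}U(a+ib)e^{ib\cdot(x-a)}\,db.
$$
Splitting this integral over the $\Omega_j$, we write $u=\sum_je^{i\beta_j^Q\cdot x}u_j$ on $Q$, where
$$
\|u_j\|_{C^1(Q)}\le C\int_{\Omega_j}(1+|b-\beta_j^Q|)\,|U(a+ib)|\,db\le Cm_Q.
$$
The last step uses the Cauchy–Schwarz inequality and the integrability of $(1+|b|)^{-4}$. Now expand $|u|^2$ and apply Lemma 2.8 with $\psi=u_j\overline{u_l}$. We find
$$
\Big|h^2\sum_{\lambda\in\Lambda\cap Q}|u(\lambda)|^2-\int_Q|u|^2\,dx\Big|\le C\eta\,m_Q^2.
$$
Summing over $Q$ gives $\big|h^2\|Su\|^2-\|u\|^2\big|\le C\eta\|u\|^2$. Take $\eta$ with $C\eta\le\varepsilon$. Since $G$ and $SG$ are bounded, truncation removes the assumption that $\varphi$ has compact support. ∎

**Proof of (ii) of Theorem 1.3.** A set $\Lambda$ of finite local complexity is uniformly separated, so it is a sensor set. Suppose that a nonconstant $\sigma$ is observable on it. By Lemmas 2.6, 2.2(iii), 2.4 and 2.3(i), $\operatorname{Im}W$ contains arbitrarily large discs.

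Given $\eta>0$, choose $r$ such that $\sum_{|\lambda-a|>r}g(\lambda-a)^2\le\eta^2$ for all $a$. The set $\mathcal D=\{y\in\Lambda-\Lambda:|y|\le2r\}$ is finite. By almost periodicity, the set
$$
\{b:\ |e^{2ib\cdot y}-1|<\eta\ \text{for all }y\in\mathcal D\}
$$
meets every sufficiently large disc. It therefore contains the imaginary part $b$ of some $z=a+ib\in W$ with $|b|\ge1$.

Let $\gamma=e^{2ib\cdot(\lambda_0-a)}$, where $\lambda_0\in\Lambda$ and $|\lambda_0-a|\le r$. If there is no such point, let $\gamma=1$. Then
$$
u=k_z-\gamma k_{\bar z}=\big(e^{2ib\cdot(x-a)}-\gamma\big)k_{\bar z}
$$
belongs to $X$ and satisfies $\|Su\|\le C\eta$. But $\|u\|\ge1/2$ by (2.4). For small $\eta$ this contradicts Lemma 2.2(ii). ∎

**Proof of Theorem 1.2.** Sufficiency follows from Theorems 1.1 and 1.3(i). Conversely, let a nonconstant $\sigma$ be observable on a sensor set. If $d=1$, Lemma 2.6 gives $D^+(\Sigma)<\infty$. If $d\ge2$, Lemmas 2.6, 2.2(iii) and 2.4 show that $d=2$ and that $W$ is the zero set of an elliptic polynomial. Its distinct irreducible factors $P^{(1)},\dots,P^{(n)}$ are elliptic too.

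Lemma 2.1 provides an entire function $F\not\equiv0$, real on $\mathbb R^2$, with $\sigma=\operatorname{sgn}F$ a.e. Let $n_j$ be its order of vanishing along $\{P^{(j)}=0\}$, and put $P=\prod_j(P^{(j)})^{n_j}$. This polynomial is elliptic. Its divisor is invariant under conjugation, so after multiplication by a constant it is real.

The quotient $F_1=F/P$ is entire and vanishes identically on no component of $W$. Hence $V\cap\{F_1=0\}$ is discrete. The pattern $\sigma\operatorname{sgn}P=\operatorname{sgn}F_1$ is locally a.e. constant off $V$, and also off $\{F_1=0\}$. Its interface is therefore discrete and has connected complement in $\mathbb R^2$. So this pattern is constant, and $\sigma=\operatorname{sgn}(\pm P)$. ∎

## 3. Applications to controllability

Let $0<\tau<T$, and let $\Lambda$ be a sensor set, which now carries actuators. Consider the system
$$
\begin{cases}
\partial_ty=\Delta y&\text{in }\big((0,T)\setminus\{\tau\}\big)\times\mathbb R^d,\\
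y(\tau)=y(\tau^-)+Bv,\\
y(0)=y_0,
\end{cases}\tag{3.1}
$$
with real $y_0\in L^2(\mathbb R^d)$ and real $v\in\ell^2(\Lambda)$. Its final state is
$$
y(T)=e^{T\Delta}y_0+e^{(T-\tau)\Delta}Bv\in L^2(\mathbb R^d).
$$
We call $\sigma$ *reachable* if for every $y_0$ there is a control $v$ with $\sigma y(T)\ge0$ a.e. For $\Lambda=\mathbb Z^d$, the constant patterns are reachable by [14, Theorem 3.1]. The following theorem gives the complete list on $E_N$.

**Theorem 3.1.** *Let $0<\tau<T$.*

**(i)** *Let $\Lambda=E_N$. If $d=1$, then $\sigma$ is reachable if and only if $D^+(\Sigma)<N$. If $d\ge2$, then $\sigma$ is reachable if and only if it is constant.*

**(ii)** *Let $d=2$, let $P$ be a real elliptic polynomial, and let $\Lambda$ be a set given by Theorem 1.3(i) for $P$ and $t=T-\tau$. Then $\operatorname{sgn}P$ is reachable.*

*Whenever $\sigma$ is reachable, the control can be chosen with $\|v\|\le C\|y_0\|$, where $C$ does not depend on $y_0$.*

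The proof rests on a standard duality.

**Lemma 3.1.** *Normalize $T-\tau=1/2$. Then $\sigma$ is reachable if and only if (2.2) holds for some $C_0$. In that case one can take $\|v\|\le C_0\|y_0\|$.*

*Proof.* We have $y(T)=(2\pi)^{-d/2}G(Hy_0+Bv)$. So Lemma 2.1 gives sufficiency and the bound on $v$.

Conversely, let $v^\pm$ be controls for the initial states $\pm y_0$. For $\varphi\in K_\sigma$,
$$
\pm\langle y_0,HG\varphi\rangle+\langle v^\pm,SG\varphi\rangle\ge0.
$$
Hence $|\langle y_0,HG\varphi\rangle|\le C(y_0)\|SG\varphi\|$. The set $\{HG\varphi:\varphi\in K_\sigma,\ \|SG\varphi\|\le1\}$ is thus weakly bounded. By the uniform boundedness principle it is bounded, and (2.2) follows by homogeneity. ∎

**Proof of Theorem 3.1.** Observability at time $T-\tau$ implies (2.2). So the positive assertions follow from Theorems 1.1 and 1.3(i) and Lemma 3.1. The necessity of the conditions in Theorem 1.1 was proved from (2.2) with an arbitrary delay $\tau\ge0$. By Lemma 3.1, these conditions are also necessary for reachability. ∎

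**Remark 3.1.** Take $d=2$ and $P=1-|x|^2$. With one impulse on a suitable perturbation of a fine lattice, every initial state can be brought to a state that is nonnegative in the unit disc, zero on the unit circle and nonpositive outside. On $E_N$ itself some initial state cannot be steered in this way, whatever $N$, $\tau$ and $T$ may be.
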